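# An Exact Accuracy Staircase for Reward Learning from Preference-Labelled Causal Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual augmentation trains a reward model on pairs of answers that differ in few quality attributes. The recovery theorem for Crome (Srivastava et al., 2025) assumes that each pair comes with its numerical reward difference, whereas Crome trains on preference labels. We determine how much such labels can reveal.

As in that theorem, the reward is a quadratic with at most $s$ terms in $k$ Boolean attributes. The learner receives the noiseless label of every pair that differs in at most $r$ attributes, and no other comparisons. It is tested on two independent uniform answers. As $n=\min(k,s)$ grows, the optimal worst-case ranking accuracy becomes a step function. It tends to **1** for $r\gg n^{1/2}$, to **3/4** for $n^{1/6}\ll r\ll n^{1/2}$, to **11/16** for $n^{1/10}\ll r\ll n^{1/6}$, and so on. For $r=n^{o(1)}$, which includes single-attribute edits, it tends to **1/2**.

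For arbitrary rewards we find the optimal error within a factor of 16 for every $k$ and $r$. We also bound the number of labels needed when the edits are random.

## 1. Introduction

Reward models tend to pick up features that accompany good answers without making them good. Crome (Srivastava et al., 2025) counters this by rewriting an answer along one causal rubric and training on the resulting pair. Its Theorem 2 states that, in an idealized Boolean model, $\ell_1$ minimization on such pairs recovers a sufficiently sparse quadratic reward.

That theorem is given the *size* of each reward change. The training procedure is given only its *sign*. The sizes of all single-attribute changes determine the reward up to a constant, because they can be summed along paths. The signs show that accuracy helps and that clarity helps, but not how to rank an accurate answer against a clear one. A natural remedy is to edit several attributes at once, upgrading some and degrading others. This leads to our question.

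> How many attributes must a counterfactual change before preference labels determine the ranking of answers, and what is the best possible accuracy when it changes fewer?

We answer it for noiseless labels and uniformly distributed test answers. Our contributions are as follows.

1. **A barrier for every learner.** We construct linear rewards that give identical labels to all edits of at most $r$ attributes, yet rank random answers almost independently (Sec. 4). No choice of loss, architecture or sample size can tell them apart from these edits.
2. **The exact staircase.** We prove that this construction is asymptotically the worst among all quadratic rewards, away from the boundaries between steps (Theorem 2).
3. **Pairwise models beat scalar models.** For $n^{1/6}\ll r\ll n^{1/4}$, a pairwise preference model attains the limit $3/4$, while every scalar reward model is limited to $3/4-1/162$ (Corollary 1).
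4. **Arbitrary rewards and random edits.** Without the quadratic assumption, accuracy passes from $1/2$ to $1$ at $r\asymp\sqrt k$ (Theorem 3). For quadratics with $s=k$, suppose instead that each attribute is flipped with probability $p\in[k^{-1/2},1/\log k]$. Then 90% accuracy takes $\exp(\Theta(1/p))$ labelled edits (Theorem 4).

## 2. Related Works

The closest work is Srivastava et al. (2025), whose model we adopt. Our proofs do not use their theorem. Counterfactual augmentation was developed for text by Kaushik et al. (2020). Joshi and He (2022) show that it can fail when some robust features are never edited. In our examples every attribute is edited in every context, and the failure comes from locality alone.

It is known that ordinal feedback loses cardinal information (Procaccia and Rosenschein, 2006; Zhao et al., 2025). Our target is itself ordinal, so unrestricted comparisons would determine it completely. It is also known that single-attribute preferences generally determine only a partial order (Boutilier et al., 2004). We measure this ambiguity as the radius grows. Ge et al. (2024) study learning linear utilities from comparisons, and Pukdee et al. (2026) give bounds in terms of comparison connectivity for stochastic Bradley–Terry labels. The local queries of Awasthi et al. (2013) return function values. We know of no earlier determination of minimax ranking accuracy as a function of edit radius.

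We borrow several techniques. Lemma 1 adapts the regularity lemmas for polynomial threshold functions of Diakonikolas et al. (2010) and De et al. (2014). We use randomized rounding and the vertex argument of Beck and Fiala (1981). Applying the Erdős–Ko–Rado theorem to weighted sums of bits goes back to Liggett (1977). Mossel (2012) applied reverse hypercontractivity to rankings.

## 3. Causal Framework for Preference-Labelled Edits

### 3.1 Rewards and Labels

Fix a query and identify an answer with its causal attributes $x\in\{\pm1\}^k$. Let $\mathcal Q_{k,s}$ be the class of rewards
$$R(x)=\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j$$
with at most $s$ nonzero coefficients, and put $n=\min(k,s)$. Let $\mathcal F_k$ be the class of all real functions on the cube.

The *label* of a pair is $\operatorname{sign}(R(x)-R(x'))\in\{-1,0,1\}$. For an integer $r\ge1$, an *$r$-edit* is a pair at Hamming distance at most $r$. Two rewards are *$r$-equivalent* if they give the same label to every $r$-edit.

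### 3.2 Ranking Accuracy

A learner sees the labels of all $r$-edits and outputs a possibly randomized rule for choosing between two answers. Its *error* is the probability that it chooses the strictly worse of two independent uniform answers. Its *accuracy* is one minus its error. We study
$$\operatorname{Acc}(\mathcal F,r)=\sup_{\text{learners}}\ \inf_{R\in\mathcal F}\ \text{accuracy}.$$

The learner is told which attributes are causal, which only strengthens our impossibility results. Crome's neutral pairs are labelled as ties whatever $R$ is, so they add no information about $R$.

We write $f\ll g$ for $f/g\to0$. With $Z\sim\operatorname{Bin}(L,1/2)$, the steps of the staircase are
$$\Gamma_L=\frac{\mathbb E\max(Z,L-Z)}{L}=\frac12+2^{-L}\binom{L-1}{\lfloor (L-1)/2\rfloor}.$$
This is the probability that the majority of $L$ fair votes agrees with a given voter, with ties broken by a coin.

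## 4. Methodology: Constructing Indistinguishable Rewards

Let $L,r\ge1$ and $g\ge2$ be integers with $2g^Lr^{2(L-1)}\le n$.

**Step 1: Blocks and weights.** Take disjoint blocks of attributes $\mathcal B_1,\dots,\mathcal B_L$ with $|\mathcal B_j|=g^jr^{2(j-1)}$. They use at most $n$ attributes. For $\mu=1,\dots,L$ define
$$R^\mu(x)=\sum_j c_j^\mu\sum_{i\in\mathcal B_j}x_i,\qquad c_j^\mu=\begin{cases}r^{-(j-1)}&j\le\mu,\\ g^{-L}r^{-(j-1)}&j>\mu.\end{cases}$$
For a pair of answers, let $d_j=\frac12\sum_{i\in\mathcal B_j}(x_i-x_i')$, which is an integer.

**Step 2: All local labels coincide.** An $r$-edit has $\sum_j|d_j|\le r$, and the weights satisfy $c_j^\mu\ge rc_{j+1}^\mu>0$. The first nonzero $d_j$ therefore outweighs all later ones. Its sign is the label, whatever $\mu$ is.

**Step 3: Different blocks decide random pairs.** We have $(c_\mu^\mu)^2|\mathcal B_\mu|=g^\mu$ and $\sum_{j\ne\mu}(c_j^\mu)^2|\mathcal B_j|\le3g^{\mu-1}$. Hence $Y=\sum_{j\ne\mu}c_j^\mu d_j/c_\mu^\mu$ satisfies $\mathbb EY^2\le3|\mathcal B_\mu|/(2g)$. The variable $d_\mu$ is independent of $Y$, and each of its atoms is at most $|\mathcal B_\mu|^{-1/2}$. Thus
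$$\Pr(|d_\mu|\le|Y|)\le\frac{2\mathbb E|Y|+1}{\sqrt{|\mathcal B_\mu|}}\le\frac4{\sqrt g}.$$

Let $V_j=\operatorname{sign}d_j$, with zeros replaced by fair coins. These are independent fair signs. The label under $R^\mu$ equals $V_\mu$ except with probability $4/\sqrt g$.

By Step 2, the learner's prediction does not depend on $\mu$. It agrees with no more of the $V_j$ than their majority does. Averaging over $\mu$ gives
$$\operatorname{Acc}(\mathcal Q_{k,s},r)\le\Gamma_L+4/\sqrt g.\tag{1}$$

## 5. Theoretical Analysis

Appendix B shows that quadratic interactions cannot hide asymptotically more than this linear construction does.

**Intuition and analytical approach.** Suppose $n\ll r^{2L}$. Sort the attributes by influence and cut the list into $L$ geometrically growing windows. A typical change across one window can be imitated, at a smaller scale, by a biased change of only $o(r)$ attributes. Equivalent rewards must therefore agree on the sign of each window's contribution, although they may weight the windows differently. A majority vote of the windows then has accuracy at least $\Gamma_L-o(1)$ under every weighting. The main difficulty is that one attribute may interact strongly with a whole window.

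### 5.1 Main Theoretical Result (Informal)

> **Theorem 1 (informal; see Theorem 2).** In the model of Section 3, the optimal accuracy for quadratic rewards tends to $\Gamma_L$ when $L$ is fixed and $r^{2(L-1)}\ll n\ll r^{2L}$.

Since $\Gamma_{2j}=\Gamma_{2j+1}$, the steps merge in pairs.

| Edit radius | Limiting optimal accuracy |
|---|---|
| $r\gg n^{1/2}$ | $1$ |
| $n^{1/6}\ll r\ll n^{1/2}$ | $3/4$ |
| $n^{1/10}\ll r\ll n^{1/6}$ | $11/16$ |
| $n^{1/(4j+2)}\ll r\ll n^{1/(4j-2)}$ | $\frac12+\frac12\binom{2j}{j}4^{-j}$ |
| $r=n^{o(1)}$ | $1/2$ |

**Implications.** Crome's exact-recovery statement covers sparsity up to a constant multiple of $k$. At that sparsity, replacing reward differences by labels leaves worst-case accuracy at chance level. Near-perfect ranking requires edits of radius at least of order $\sqrt k$. Raising the radius from $k^{0.17}$ to $k^{0.49}$ gains nothing in the limit.

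## 6. Discussion, Conclusion and Future Work

Small edits isolate the direction of each attribute's effect, but their labels can hide how groups of attributes trade off. In the worst case, that information must come from large edits, graded labels or the original preference pairs.

**Future work.** We do not know whether the same staircase holds for every fixed polynomial degree. The exact limits for scalar reward models also remain open.

---

# Supplementary Material

Section A lists limitations. Section B proves the staircase. Section C treats arbitrary rewards and random edits.

## A. Limitations

- **Augmented pairs only.** Like Crome's theorem, ours exclude the original preference pairs, which may differ in many attributes. Our results do not contradict Crome's experiments.
- **Deterministic labels.** Repeated Bradley–Terry draws would reveal reward differences. We model fixed upgrade and degrade labels.
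- **Existence of the optimal rule.** We give no efficient algorithm attaining the staircase, and we do not determine the limit at its jumps.

## B. Theoretical Analysis

### B.1 Formal Statement

**Theorem 2.** In the model of Section 3:

(a) If $L,r\ge1$ and $g\ge2$ are integers with $2g^Lr^{2(L-1)}\le n$, then $\operatorname{Acc}(\mathcal Q_{k,s},r)\le\Gamma_L+4/\sqrt g$. This bound already holds for linear rewards with nonnegative weights.

(b) If $L$ is fixed, $n\to\infty$ and $n=o(r^{2L})$, then $\liminf\operatorname{Acc}(\mathcal Q_{k,s},r)\ge\Gamma_L$.

Part (a) is (1). The middle rows of the table follow from (a) with $L=2j$ and $g\to\infty$, and (b) with $L=2j+1$. The last row follows because $\Gamma_L\to1/2$.

**Remark.** The barrier is visible with the five rubrics Crome uses. Take $R(x)=\sum_{i\le5}2^{\pi(i)}x_i$ for a uniformly random permutation $\pi$. These rewards are 1-equivalent, and a uniformly random differing attribute decides each pair. Worst-case accuracy is thus at most $2^{-5}\sum_d\binom5d\Gamma_d=201/256<0.79$, where $\Gamma_0=1$.

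**Corollary 1.** If $r^4=o(n)$, every learner that ranks answers by a scalar score has worst-case accuracy at most $3/4-1/162+o(1)$ on $\mathcal Q_{k,s}$.

*Proof.* Use Section 4 with $L=3$ and $g\to\infty$. Break score ties by a random order, and draw three independent answers. Up to probability $o(1)$, the three block sums rank them by three independent uniform orders. In 12 of the 216 cases, the majority relation is a cycle of 2–1 votes. Any total order then contradicts the majority on at least one of the three pairs, where it agrees with one block instead of two. The average loss relative to $\Gamma_3$ is at least $\frac1{18}\cdot\frac13\cdot\frac13-o(1)$. ∎

The proof of (b) uses four published facts. In the first three, $P$ is a multilinear polynomial of degree at most two. The influence of a variable is the sum of the squared coefficients of the monomials containing it.

- **Hypercontractivity** (O'Donnell, 2014, Ch. 9). For uniform signs, $\mathbb EP^4\le81(\mathbb EP^2)^2$.
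- **Invariance** (Mossel et al., 2010). If $\operatorname{Var}P=1$, the Kolmogorov distance between the laws of $P$ under uniform signs and under standard Gaussians tends to zero, uniformly, as the largest influence does.
- **Anticoncentration** (Carbery and Wright, 2001). For standard Gaussians, $\mathbb EP^2=1$ implies $\Pr(|P|\le\varepsilon)\le C\sqrt\varepsilon$.
- **Erdős–Ko–Rado** (1961). For $1\le t\le L/2$, a pairwise intersecting family contains at most a fraction $t/L$ of the $t$-subsets of $[L]$.

### B.2 Reduction to Finitely Many Rewards

The labels identify the $r$-equivalence class of $R$, so fix a worst class for each $n$. A reward depends on attribute $i$ exactly when some 1-edit of $i$ is not a tie. All members of the class therefore depend on the same set of at most $2n$ attributes. After discarding or adding irrelevant attributes, we may assume $k=2n$. Then $k^{1/(2L)}=o(r)$.

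The class has finitely many label patterns. By the minimax theorem, its optimal worst-case error equals $\mathbb E_{x,x'}\min(\pi_+,\pi_-)$ for some prior $\pi$ on the class. Here $\pi_\pm$ is the prior probability that the pair has label $\pm1$.

Replace $\pi$ by the empirical law of $M$ independent draws. Each of $\pi_\pm$ changes by at most $1/(2\sqrt M)$ in expectation. So for some $M$ members of the class, the least possible average error is at least the minimax error minus $1/\sqrt M$. Since $M$ can be arbitrarily large, it suffices to prove the following.

**Proposition 1.** Fix $L$ and $M$. Let $k\to\infty$ with $k^{1/(2L)}=o(r)$, and let $R^1,\dots,R^M$ be $r$-equivalent quadratics. There is one rule, depending on these rewards, whose error under each of them is at most $1-\Gamma_L+o(1)$.

### B.3 Removing Influential Attributes

Let $P^\mu=\frac12(R^\mu(x)-R^\mu(x'))$. We reveal the pairs $(x_i,x_i')$ one at a time. At each stage, $P^\mu$ is a polynomial in the unrevealed bits. Let $U^\mu$ be its second moment. Let $I_i^\mu$ be the sum of its squared coefficients on monomials containing $x_i$ or $x_i'$.

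Fix $\tau\in(0,1)$. While $I_i^\mu>\tau U^\mu$ for some $\mu$ and some unrevealed $i$, take the first such pair, reveal $i$, and *charge* the step to $\mu$. Let $H$ be the final revealed set.

**Lemma 1.** $\mathbb E|H|\le C(M,\tau)$, a bound independent of $k$ and of the rewards.

*Proof.* Fix $\mu$ and omit the superscript. Start at any stage with second moment $U_0>0$. (If $U_0=0$, there are no further charges to $\mu$.) Put $J=\sum_iI_i$, so that $J\le2U$.

Revealing $i$ lowers $J$ by $I_i$ in expectation. On a step charged to $\mu$, we have $I_i>\tau J/2$. Hence $J(1-\tau/2)^{-\nu}$ is a supermartingale, where $\nu$ counts charges to $\mu$ since the start.

Let $\mathcal E$ be the event that there are at least $N+1$ more such charges. Stop just before charge $N+1$, or when the procedure ends. On $\mathcal E$, the stopped values satisfy $U<J/\tau$ and $\nu=N$. Therefore
$$\mathbb E[P^2\mathbf 1_{\mathcal E}]=\mathbb E[U\mathbf 1_{\mathcal E}]\le2\tau^{-1}(1-\tau/2)^NU_0\le U_0/2$$
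for a suitable $N=N(\tau)$. Cauchy–Schwarz and hypercontractivity now give
$$U_0/2\le\mathbb E[P^2\mathbf 1_{\mathcal E^c}]\le9U_0\Pr(\mathcal E^c)^{1/2}.$$
So $\Pr(\mathcal E^c)\ge1/324$ from every starting stage. The expected number of charges to $\mu$ is thus at most $324(N+1)$. Sum over $\mu$. ∎

Let $\tau\to0$ so slowly that $C(M,\tau)=o(r)$. Then $|H|\le r/2$ with probability $1-o(1)$.

Condition on the revealed bits. A reward with $U^\mu=0$ ties the pair and causes no error, so discard it. Rescale the others so that $U^\mu=1$. Then $I_i^\mu\le\tau$ and $\sum_iI_i^\mu\le2$. For fixed $\varepsilon<1/2$,
$$\Pr(|P^\mu|\le\varepsilon)\le C\sqrt\varepsilon+o(1).\tag{2}$$
Indeed, if $\operatorname{Var}P^\mu\le\sqrt\tau$, this follows from Chebyshev's inequality. Otherwise every influence is at most $\sqrt\tau$ times the variance, and invariance and anticoncentration apply.

**A normal form.** Let one bit $y_0$ select $x_H$ when $y_0=1$ and $x_H'$ when $y_0=-1$. The selected vector is affine in $y_0$. Up to a constant, each reward therefore takes the form
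$$y_0(K_0+\langle a,y\rangle)+\langle b,y\rangle+\tfrac12y^\top Qy,\qquad y\in\{\pm1\}^{H^c},$$
with $Q$ symmetric and zero on the diagonal. Expanding $P$ gives $a_i^2+b_i^2+\|Q_i\|^2=2I_i$, where $Q_i$ is row $i$. Unmarked norms are Euclidean.

Next reveal $\bar x=(x+x')/2$ outside $H$, and let $D$ be its zero set. Outside $H\cup D$ the two answers agree, so substitute their common values. Up to a constant, the reward becomes
$$G(y_0,y)=y_0(K+\langle a,y\rangle)+\langle w,y\rangle+\tfrac12y^\top Qy,\qquad y\in\{\pm1\}^D.$$
Here $K=K_0+\langle a,\bar x\rangle$ and $w=(b+Q\bar x)_D$, after which $a$ and $Q$ are restricted to $D$. The vector $z=x_D$ is still uniform, and
$$P=\tfrac12\big(G(1,z)-G(-1,-z)\big)=K+\langle w,z\rangle.\tag{3}$$

For $i\in D$, put
$$\iota_i^2=\sum_\mu\big((a_i^\mu)^2+(w_i^\mu)^2+\|Q_i^\mu\|^2\big).$$
Over the randomness of $\bar x$, the second and fourth moments of $(b+Q\bar x)_i$ are at most $2I_i$ and $3(2I_i)^2$. Also $\mathbb EK^2\le\mathbb EP^2=1$. Hence $\mathbb E\|\iota\|^2=O(1)$ and $\mathbb E\sum_i\iota_i^4=O(\tau)$. For any fixed $\delta>0$, Markov's inequality gives, with probability at least $1-\delta-o(1)$,
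$$|H|\le r/2,\qquad\sum_\mu(K^\mu)^2+\|\iota\|^2\le C_{M,\delta},\qquad\|\iota\|_\infty\le\tau^{1/8}.\tag{4}$$

From now on fix an arbitrary sequence of outcomes satisfying (4). Because it is arbitrary, the estimates below are uniform over such outcomes. All the $G^\mu$ give the same label to any pair differing in at most $r/2$ coordinates of $D$, whether or not it differs in $y_0$.

### B.4 Equivalent Rewards Agree on Each Window

Sort $D$ by decreasing $\iota_i$. Let $W_1$ contain the ranks up to $k^{1/L}$. For $2\le j\le L$, let $W_j$ contain the ranks in $(k^{(j-1)/L},k^{j/L}]$. Each window $W$ has a scale $\eta\in(0,1]$ such that
$$\lambda:=\max_{i\in W}\iota_i=o(\eta),\qquad\eta\sqrt{|W|}=o(r).\tag{5}$$
For $W_1$, take $\eta=1$. For $j\ge2$ we have $\lambda\le\|\iota\|k^{-(j-1)/(2L)}$. So take $\eta=\omega k^{-(j-1)/(2L)}$, with $\omega\to\infty$ sufficiently slowly.

Define the linear map $Tv=(\langle a^\mu,v\rangle,\langle w^\mu,v\rangle,Q^\mu v)_\mu$. Its $i$th column has norm $\iota_i$.

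**Lemma 2 (imitation by a small edit).** Let $u$ be supported on $W$ with $\|u\|=O(1)$. There is $\zeta\in\{0,\pm1\}^D$, with support $F\subseteq W$, such that
$$|F|=o(r),\qquad\|\iota_F\|=o(\eta),\qquad\|T(\zeta-\eta u)\|=o(\eta).$$
Moreover, $\|Q^\mu\zeta\|_\infty=o(\eta)$ for every $\mu$.

*Proof.* Set $\zeta_i=0$ wherever $\eta|u_i|>1$. These coordinates contribute at most $\lambda\eta^2\|u\|^2=o(\eta)$ to the third quantity. On each other coordinate, independently set $\zeta_i=\operatorname{sign}u_i$ with probability $\eta|u_i|$, and $\zeta_i=0$ otherwise.

Then $\mathbb E|F|\le\eta\sqrt{|W|}\,\|u\|=o(r)$. Both $\mathbb E\|\iota_F\|^2$ and $\mathbb E\|T(\zeta-\mathbb E\zeta)\|^2$ are at most
$$\eta\sum_i|u_i|\iota_i^2\le\eta\lambda\|u\|\|\iota\|=o(\eta^2).$$
By Markov's inequality, some outcome keeps all three variables within four times these bounds. The last claim follows from $|(Q^\mu u)_i|\le\iota_i\|u\|$. ∎

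A *filling* is a vector $y$ that is zero on $F$ and $\pm1$ on $D\setminus F$. The points $y\pm\zeta$ lie in the cube and differ only on $F$. For large $k$ and $\sigma=\pm1$, each of the following quantities therefore has the same sign for all rewards:
$$\tfrac12\big(G(\sigma,y+\zeta)-G(\sigma,y-\zeta)\big)=\langle w+\sigma a,\zeta\rangle+\langle Q\zeta,y\rangle,\tag{6}$$
$$\tfrac12\big(G(1,y+\zeta)-G(-1,y-\zeta)\big)=K+\langle a,y\rangle+\langle w,\zeta\rangle+\langle Q\zeta,y\rangle.\tag{7}$$

We also need a *balancing* fact. Given vectors $e,e'$ and $v\in[-1,1]^N$, some $y\in\{\pm1\}^N$ satisfies
$$|\langle e,y-v\rangle|\le2\|e\|_\infty,\qquad|\langle e',y-v\rangle|\le2\|e'\|_\infty.$$
To see this, take a vertex of the polytope of points in $[-1,1]^N$ that have the same two inner products as $v$. It has at most two fractional coordinates. Round them to the nearest sign.

**Lemma 3 (agreement).** Let $G,G'$ be two of the rewards, and let $u$ be supported on $W_j$ with $\|u\|=O(1)$.

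(i) If $j=1$, then $\liminf\,(K+\langle w,u\rangle)(K'+\langle w',u\rangle)\ge0$.

(ii) If $j\ge2$, then $\liminf\,\langle w,u\rangle\langle w',u\rangle\ge0$.

*Proof.* Take $\zeta$ from Lemma 2.

(i) Balance $a+Q\zeta$ and $a'+Q'\zeta$ on $D\setminus F$, with $v=0$. Their entries are $o(1)$. For the resulting filling, (7) equals $K+\langle w,u\rangle+o(1)$ for $G$ and $K'+\langle w',u\rangle+o(1)$ for $G'$. These bounded quantities have the same sign.

(ii) Suppose the claim fails. Pass to a subsequence along which
$$\langle w,u\rangle\to\alpha,\quad\langle w',u\rangle\to\alpha',\quad\langle a,u\rangle\to\gamma,\quad\langle a',u\rangle\to\gamma',\qquad\alpha\alpha'<0.$$
Since $\alpha\ne0$ and $\|w\|_\infty\to0$, we have $|D|\to\infty$. Choose an orthonormal basis of a plane containing $Qu$ and $Q'u$. Along a further subsequence, their coordinates converge to some $q,q'\in\mathbb R^2$.

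*Edits that keep $y_0$ fixed.* Fix $t\in\mathbb R^2$, and let $v$ be the point of that plane with coordinates $t$. Obtain $\tilde v$ by zeroing $v$ on $F$ and wherever $|v_i|>1$. Then
$$|\langle Qu,v-\tilde v\rangle|\le\|u\|\big(\|\iota_F\|\|v\|+\|\iota\|_\infty\|v\|^2\big)=o(1).$$
Balance $Q\zeta$ and $Q'\zeta$ on $D\setminus F$, starting from $\tilde v$. This gives a filling with $\langle Q\zeta,y\rangle=\eta\langle Qu,v\rangle+o(\eta)$, and likewise for $Q'$. Divide (6) by $\eta$ and take limits. For every $t\in\mathbb R^2$ and $\sigma=\pm1$,
$$(\alpha+\sigma\gamma+\langle q,t\rangle)(\alpha'+\sigma\gamma'+\langle q',t\rangle)\ge0.\tag{8}$$

Suppose $q\ne0$. The first factor changes sign across a line, so the second must vanish on that line. The second factor is therefore $c_\sigma$ times the first, with $c_\sigma\ge0$. From $q'=c_\sigma q$ we get $c_+=c_-$. Averaging the constant terms over $\sigma$ gives $\alpha'=c_+\alpha$, a contradiction. The case $q'\ne0$ is symmetric.

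Thus $q=q'=0$, so $\|Q\zeta\|$ and $\|Q'\zeta\|$ are $o(\eta)$. By (8), $\gamma$ and $\gamma'$ are not both zero. By symmetry assume $\gamma\ne0$. Then $\|a_{W_j}\|$ is bounded away from zero.

*An edit that flips $y_0$.* Put $h(\xi)=K+\langle a,\xi\rangle$, and define $h'$ likewise. Since $2h(\xi)=G(1,\xi)-G(-1,\xi)$, the functions $h$ and $h'$ have the same sign at every point of the cube.

Draw a uniform point of $\{\pm1\}^D$ and resample its coordinates in $W_j$ one at a time. At the two ends of this path, $h$ equals $Y+Z_1$ and $Y+Z_2$, where the three variables are independent and $\mathbb EY^2=O(1)$. Each $Z_i/\|a_{W_j}\|$ is asymptotically standard normal, because $\|a\|_\infty\to0$. So with probability bounded away from zero, $h$ starts positive and ends negative.

Each of the four vectors
$$a_F,\qquad a_F',\qquad(Q\zeta)_{D\setminus F},\qquad(Q'\zeta)_{D\setminus F}$$
has norm $o(\eta)$. By Chebyshev's inequality and Kolmogorov's maximal inequality, with probability $1-o(1)$ their inner products with all points of the path are uniformly $o(\eta)$. Fix a path with both properties.

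At some step $h$ passes from positive to nonpositive, and so does $h'$. A step changes either function by at most $2\lambda$. At the point $\xi$ just before this step, $h(\xi)$ and $h'(\xi)$ are therefore both $o(\eta)$.

Let $y$ be $\xi$ with its coordinates in $F$ set to zero. For $G$, the quantity (7) equals
$$h(\xi)-\langle a_F,\xi\rangle+\langle w,\zeta\rangle+\langle(Q\zeta)_{D\setminus F},\xi\rangle=\eta(\alpha+o(1)).$$
For $G'$ it equals $\eta(\alpha'+o(1))$. These have opposite signs, contradicting equivalence. ∎

### B.5 The Majority Vote

*Proof of Proposition 1.* Let $z_0$ be an independent fair sign. Define
$$X_1^\mu=z_0\big(K^\mu+\langle w^\mu_{W_1},z\rangle\big),\qquad X_j^\mu=z_0\langle w^\mu_{W_j},z\rangle\quad(j\ge2).$$
By (3), $z_0P^\mu=\sum_jX_j^\mu$. The vectors $X_j=(X_j^\mu)_\mu$ are linear functions of disjoint parts of the uniform sign vector $(z_0,z_0z)$. They are thus independent and symmetric.

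Fix $j,\mu,\nu$, and let $u$ be the orthogonal projection of $z$ onto the span of $w^\mu_{W_j}$ and $w^\nu_{W_j}$. Then $\mathbb E\|u\|^2\le2$, and $u$ has the same inner products with these two vectors as $z$ has. Lemma 3 holds for every bounded sequence $u$, hence uniformly on each ball. So for fixed $\varepsilon>0$, with probability $1-o(1)$,
$$X_j^\mu X_j^\nu\ge-\varepsilon^2\qquad\text{for all }j,\mu,\nu.\tag{9}$$

Let $V_j$ be the sign of the first entry of $X_j$ of largest absolute value, or a fair coin if $X_j=0$. **The rule predicts the label $z_0\operatorname{Maj}(V_1,\dots,V_L)$**, breaking a tied vote by a coin.

Under (9), an entry of $X_j$ whose sign opposes $V_j$ has absolute value at most $\varepsilon$. Hence
$$\Big|z_0P^\mu-\sum_jV_j|X_j^\mu|\Big|\le2L\varepsilon.\tag{10}$$

Condition on the weights $c_j=|X_j^\mu|$. By symmetry, the $V_j$ remain independent fair signs. The subsets of $[L]$ carrying strictly more than half the total weight are nonempty and pairwise intersecting. The majority strictly opposes $\sum_jV_jc_j$ exactly when the overruled voters form such a subset.

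Given their number $t\le L/2$, the overruled voters form a uniform $t$-subset. By Erdős–Ko–Rado, this event has conditional probability at most $t/L$. Its total probability is therefore at most $\mathbb Et/L=1-\Gamma_L$.

Now average over the revealed data. By (2), (4) and (10), the error under $R^\mu$ is at most
$$1-\Gamma_L+C\sqrt{2L\varepsilon}+\delta+o(1).$$
The rule does not depend on $\varepsilon$ or $\delta$, and both can be arbitrarily small. This proves Proposition 1 and Theorem 2(b). ∎

## C. Additional Results

### C.1 Arbitrary Rewards

Let $\beta=\beta(k,r)$ be the largest common measure of two subsets of the cube at Hamming distance greater than $r$.

**Theorem 3.** For all $k$ and $r$,
$$\beta/4\le1-\operatorname{Acc}(\mathcal F_k,r)\le4\beta,\qquad\Pr\Big(\sum_ix_i>r\Big)\le\beta\le e^{-r^2/(2k)}.$$
Every reward that fits all $r$-edit labels has error at most $4\beta$. If $r=o(\sqrt k)$, then $\operatorname{Acc}(\mathcal F_k,r)\to1/2$.

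We break ties by one fixed order of the cube, so that each reward defines a total order.

**Lemma 4.** If the order of $\hat R$ has error $\varepsilon>0$ under $R$, there are sets $A,B$ of equal measure at least $\varepsilon/4$ such that $R$ and $\hat R$ label every pair in $A\times B$ differently.

*Proof.* Put $N=2^k$. The two orders disagree on at least $\varepsilon N^2/2$ unordered pairs. Diaconis and Graham (1977) show that the number of such pairs is at most the sum of absolute rank differences. That sum equals $\sum_{t\le N}|T_t\triangle\hat T_t|$, where $T_t$ and $\hat T_t$ are the two sets of top $t$ points. Some term is therefore at least $\varepsilon N/2$. Take $A=T_t\setminus\hat T_t$ and $B=\hat T_t\setminus T_t$. Every pair in $A\times B$ is ordered oppositely, so its labels differ. ∎

*Proof of Theorem 3.* **Upper bound.** If $\hat R$ is $r$-equivalent to $R$, the sets in Lemma 4 are at distance greater than $r$. So $\varepsilon\le4\beta$.

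**Bounds on $\beta$.** The sets $\{\sum_ix_i>r\}$ and $\{\sum_ix_i<-r\}$ give the lower bound. For the upper bound, take extremal sets $A,B$. The function $\operatorname{dist}(\cdot,A)$ is at least $r/2$ away from its mean on all of $A$ or on all of $B$. The bounded differences inequality gives $\beta\le e^{-2(r/2)^2/k}$.

**Lower bound.** Assume $\beta>0$ and take extremal $A,B$. Draw independent uniform sign vectors $\xi_1,\xi_2,\dots$ and fair signs $\sigma_1,\sigma_2,\dots$. For each $x$, let $t$ be the first index for which the coordinatewise product $\xi_tx$ lies in $A\cup B$. Set $R(x)=3t+\sigma_t$ if it lies in $A$, and $R(x)=3t-\sigma_t$ otherwise. No $r$-edit label depends on the signs $\sigma_t$.

Let $\phi(x,x')$ be the probability that a single $\xi_t$ sends one of the two points into $A$ and the other into $B$. Then $\mathbb E\phi=2\beta^2$. A single $\xi_t$ sends at least one of them into $A\cup B$ with probability at most $4\beta$. So the first $\xi_t$ that does so splits them with probability at least $\phi/(4\beta)$, which has mean $\beta/2$. On a split pair the label is an unseen fair sign. The error is thus at least $\beta/4$.

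**Small radius.** Fix $J$ and take $J$ disjoint blocks of size $\lfloor k/J\rfloor$. Call $x$ good if all its block sums exceed $r$ in absolute value. If $r=o(\sqrt k)$, a fraction $1-o(1)$ of the points are good. Good points whose block sums have different sign patterns are at distance greater than $r$.

Give the bad points reward $0$. Assign the values $1,\dots,2^J$ to the sign patterns by a uniformly random bijection. No $r$-edit label depends on the bijection, so accuracy is at most $1/2+2^{-J}+o(1)$. Let $J\to\infty$. ∎

### C.2 Random Edits

Suppose now that the learner sees only $m\ge1$ independent labelled pairs. In each pair, $x$ is uniform and $x'$ is obtained by flipping every attribute independently with probability $p\in(0,1/2]$.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following hold for $\mathcal Q_{k,s}$.

(a) If $0<\varepsilon<1$ and $m\ge Csk(4/\varepsilon)^{1/p}$, then with probability at least $0.99$, every member of the class that fits the labels has error at most $\varepsilon$.

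(b) If $p\ge n^{-1/2}$ and $m\le2^{c/p}/200$, every learner has expected accuracy at most $0.8$ on some member of the class.

*Proof.* (a) Reverse hypercontractivity (Mossel et al., 2006) states that two sets of measure at least $v$ satisfy $\Pr(x\in A,\,x'\in B)\ge v^{1/p}$. By Lemma 4, a reward with error above $\varepsilon$ fits all $m$ labels with probability at most $\exp(-m(\varepsilon/4)^{1/p})$.

The class is a union of at most $k^{2s}$ linear spaces of dimension at most $s$. In each space, the $4^k$ comparisons are linear forms, and so they have $e^{O(sk)}$ sign patterns. A union bound over all patterns finishes the proof.

(b) Put $g=10^4$, $c=1/(12g^2)$ and $t=\lfloor c/p\rfloor$. The condition on $m$ forces $t\ge1$. Use Section 4 with $L=2$ and $r=t$. The two rewards involve at most $2g^2t^2\le n$ attributes.

The number of these attributes flipped in one sample is binomial with mean at most $2g^2t^2p\le t/6$. By the Chernoff bound, it exceeds $t$ with probability at most $2^{-t}$. The two rewards thus give identical training data except with probability $m2^{-t}\le0.01$. By the argument for (1), the average accuracy is at most $0.75+0.04+0.01=0.8$. ∎
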